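\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bfseries\boldmath #1}\hspace{0.6em}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}

\title{Shallow Surrogates for Parametrized Elliptic Problems: Dimension-Free Rates for Potentials and a Sharp $\log\log$ Law for Diffusion Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a shallow surrogate for an elliptic equation must be when the coefficient has $N$ parameters of equal size, as in a pixel image. For a nonnegative potential, we bound the Barron norm of the solution map independently of $N$, so that $M$ ReLU units give a uniform error of order $\sqrt{N/M}$. In quantitative photoacoustic tomography this yields a global reconstruction estimate whose constant does not depend on the resolution.

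Our main theorem shows that a pixelwise diffusion coefficient behaves differently, however small its contrast. The number of terms needed for uniform accuracy $\eps$ is $N^{\Theta(1)}\eps^{-\Theta(\log\log N)}$, for all small $\eps$ down to $\exp(-N^\gamma)$. The lower bound covers one-hidden-layer networks with arbitrary weights and activations, sparse polynomials, and canonical tensor decompositions. None of these attains any algebraic rate with a constant polynomial in $N$, although deep networks of polynomial size exist.
\end{abstract}

\section{Introduction}

\paragraph{Parameter-Dependent PDE.}
A surrogate replaces the repeated solution of a partial differential equation by an explicit formula in the parameters. We ask how long this formula has to be for the Dirichlet problem
\begin{equation}\label{eq:main}
-\nabla\cdot\bigl(a(x,t)\nabla u(x,t)\bigr)+\mu(x,t)\,u(x,t)=f(x)\quad\text{in }\Omega_x,\qquad u=g\quad\text{on }\partial\Omega_x
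\end{equation}
where $\Omega_x\subset\R^d$, $d\in\{2,3\}$, and $t\in\Omega_t=[0,1]^N$. Either the potential $\mu$ or the diffusion coefficient $a$ is affine in $t$. In imaging, $t$ is a list of pixel values, so $N$ is large and the parameters do not decay. The surrogates have the form
\begin{equation}\label{eq:surrogate}
u_M(x,t)=\sum_{m=1}^M v_m(x)\,\psi_m(t)
\end{equation}
with simple features $\psi_m$. We measure the error uniformly in $t$, because a reconstruction algorithm may return any point of $\Omega_t$.

Burman, Larson, Larsson and Vallin \cite{BLLV} use \eqref{eq:surrogate} with random ReLU features, an extreme learning machine, to recover a potential in quantitative photoacoustic tomography (QPAT). They place the solution map in the Barron space \cite{Bar,EMW} through a Sobolev embedding of order greater than $N/2+2$. Under an assumption on the random features, they deduce a uniform error of order $\sqrt{(N+1)/M}$. The dependence of the hidden constant on $N$ is not tracked. Since the embedding applies to every smooth function of $t$, it is this constant that decides whether the curse of dimensionality has been avoided. We show that the answer depends on which coefficient carries the parameters.

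\paragraph{Motivation and Earlier Work.}
The standard dimension-independent estimates for \eqref{eq:main} rest on decay of the parameters. This is so for sparse polynomials \cite{CDS,BCM,CD}, and for the recent Barron estimates of Cao, Guo, Huang and Liu \cite{CGHL}, which assume summable amplitudes. Without decay, truncating the power series gives $N^{O(\log(1/\eps))}$ terms \cite{CD,BC}. The rank that separates $x$ from $t$ can be much smaller \cite{BC}, but the resulting $\psi_m$ have no simple form, and the lack of bounds for ranks that separate the parameters from each other is noted in \cite{BCD}. Deep networks are efficient because they can emulate a linear solver \cite{KPRS}; see \cite{GPRSK} for experiments. Separations between one hidden layer and several are known for specially constructed functions \cite{ES,SRV}, including lower bounds against arbitrary ridge functions on the cube \cite{Prod}. Here the function is dictated by the equation. It is analytic, and its power series converges geometrically at a rate independent of $N$.

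\paragraph{Contributions and Significance.}
We prove the following.
\begin{itemize}
\item For potentials, the Barron norm is bounded independently of the number, shape and overlap of the basis functions (Theorem~\ref{thm:potential}).
\item For a diffusion coefficient on $N$ pixels, the least number of ridge or product features that gives accuracy $\eps$ satisfies
\[
N^{1/4}\,\eps^{-c\log\log N}\le \mathsf M(N,\eps)\le N^{2}\,\eps^{-C\log\log N}
\]
This is the main result (Theorem~\ref{thm:main}). The upper bound replaces the exponent $\log N$ of the truncated series by $\log\log N$. The lower bound shows that this exponent has the right order.
\item Consequently, the Barron norm for the diffusion problem is at least $\exp(N^\gamma)$, and deep networks are superpolynomially smaller than shallow ones (Corollary~\ref{cor:rates} and Proposition~\ref{prop:deep}).
\item In QPAT, one measurement per pixel determines a pixelwise absorption with a global Lipschitz constant independent of $N$ (Theorem~\ref{thm:qpat}).
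\end{itemize}
We write $A\lesssim B$ for $A\le CB$. The constants $c,C$ never depend on $N$, $M$, $\eps$, or the integer $k$ used below.

\paragraph{Paper Outline.}
Section~\ref{sec:setting} fixes the two problems and the class of surrogates. Section~\ref{sec:potential} treats potentials and Section~\ref{sec:diffusion} treats diffusion coefficients. Section~\ref{sec:qpat} applies the results to QPAT, and Section~\ref{sec:conclusions} concludes.

\section{The Parametric Problems and Their Surrogates}\label{sec:setting}

The $L^2(\Omega_x)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $H_0^1(\Omega_x)$ carries the norm $\|\nabla\cdot\|$.

\begin{ass}[Standing Assumptions]
We consider \eqref{eq:main} in two settings.
\begin{itemize}
\item {\bf (P) Potential Problem.} The domain $\Omega_x$ is bounded and Lipschitz, $a=1$, $f\in L^\infty(\Omega_x)$, $g\in H^1(\Omega_x)\cap C(\overline{\Omega}_x)$, and
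\[
\mu(x,t)=\mu_0(x)+\sum_{i=1}^Nt_i\mu_i(x),\qquad \mu_i\ge0,\qquad \sum_{i=0}^N\mu_i(x)\le\bar\mu
\]
with Borel functions $\mu_i$ and a constant $\bar\mu>0$.
\item {\bf (D) Diffusion Problem.} The cube $\Omega_x=(0,1)^d$ is divided into $N=n^d$ pixels $P_i$ of side $1/n$. The potential $\mu\ge0$ is constant, $g=0$, $0\ne f\in L^\infty(\Omega_x)$, and
\[
a=1+b,\qquad b(x,t)=\theta\sum_{i=1}^N(2t_i-1)\one_{P_i}(x),\qquad 0<\theta<1
\]
In this setting constants may depend on $d,\theta,\mu,f$.
\end{itemize}
\end{ass}

\begin{definition}[Shallow Surrogates]
A \emph{ridge feature} is a function $\chi(w\cdot t)$, and a \emph{product feature} is a function $\prod_i\chi_i(t_i)$. Here $w\in\R^N$ is arbitrary and $\chi,\chi_i$ are arbitrary locally bounded Borel functions. A \emph{shallow surrogate of size $M$} is a sum \eqref{eq:surrogate} in which each $\psi_m$ is of either type, with its own weights and profiles. For a scalar output the $v_m$ are numbers.
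\end{definition}

Ridge features cover networks with one hidden layer, whether trained or random. Product features cover sparse polynomials, sparse grids, Gaussian kernels and canonical tensor decompositions.

\begin{definition}[Barron Norm]
Let $\sigma(s)=\max(s,0)$ and let $X$ be a separable Hilbert space. For $U:\Omega_t\to X$, the norm $\|U\|_{\cB(X)}$ is the infimum of $\EE[\|v\|_X(|w|_1+|c|)]$ over all random triples $(v,w,c)$ such that $U(t)=\EE[v\,\sigma(w\cdot t+c)]$ on $\Omega_t$. We omit $X$ when $X=\R$.
\end{definition}

Let $s(t)=w\cdot t+c$ have range $[s_0,s_1]$ and satisfy $|w|_1+|c|\le R$. Taylor's formula $p(s)=p(s_0)+p'(s_0)\sigma(s-s_0)+\int_{s_0}^{s_1}p''(r)\sigma(s-r)\,dr$ gives
\begin{equation}\label{eq:ridge-barron}
\|p\circ s\|_{\cB}\le(1+2R)^2\,\|p\|_{C^2[s_0,s_1]}
\end{equation}
We also need Maurey's sampling argument \cite{Bar} in a vector-valued form.

\begin{lem}[Sampling]\label{lem:sampling}
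Let $U(t)=\EE[v\,\psi(t)]$, where $\|v\|_X\le\beta$, $|\psi|\le1$, and $\psi$ is Lipschitz for the maximum norm with constant $\ell\ge1$. The mean $U_M$ of $M$ independent copies of $v\psi$ satisfies
\[
\EE\|U(t)-U_M(t)\|_X^2\le\frac{\beta^2}{M},\qquad
\EE\sup_{t\in\Omega_t}\|U(t)-U_M(t)\|_X\lesssim \ell\beta\sqrt{\frac NM}
\]
with an absolute constant. This applies with ReLU features, $\ell=1$, and any $\beta>\|U\|_{\cB(X)}$.
\end{lem}

\begin{proof}
The first bound follows from independence. By Hoeffding's inequality in Hilbert spaces \cite{Pin}, the increments of the real process $\|U(t)-U_M(t)\|_X$ have subgaussian norm $\lesssim\ell\beta M^{-1/2}|t-t'|_\infty$. For $r\le1$ the cube is covered by $(2/r)^N$ balls of radius $r$, so Dudley's inequality \cite[Section~8.1]{Ver} gives the second bound. For the last statement, normalize $|w|_1+|c|=1$ by homogeneity and reweight the distribution by $\|v\|_X$.
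\end{proof}

\section{Shallow Approximation of the Potential Problem}\label{sec:potential}

\begin{thm}[Dimension-Free Barron Estimate]\label{thm:potential}
In setting {\rm(P)}, put $\beta=(1+\bar\mu)^3(\|f\|_\infty+\|g\|_\infty)$. Then $\|u\|_{\cB(L^2(\Omega_x))}\lesssim\beta$. For every $M$ there is a surrogate with $M$ ReLU features such that
\[
\|u-u_M\|_{L^2(\Omega_x\times\Omega_t)}\lesssim\frac{\beta}{\sqrt M},\qquad
\sup_{t\in\Omega_t}\|u(\cdot,t)-u_M(\cdot,t)\|\lesssim\beta\sqrt{\frac NM}
\]
The constants depend only on $\Omega_x$.
\end{thm}

\begin{proof}
\step{1. Path Representation.}
Let $Y_s$ be Brownian motion with generator $\Delta$ and let $\tau$ be its exit time from $\Omega_x$. The Feynman--Kac formula \cite{CZ} reads
\begin{equation}\label{eq:FK}
u(y,t)=\EE_y\Bigl[\int_0^\tau f(Y_s)e^{-A_s(t)}\,ds+g(Y_\tau)e^{-A_\tau(t)}\Bigr],\qquad A_s(t)=\int_0^s\mu(Y_r,t)\,dr
\end{equation}
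The law of the path does not involve $t$. For each path, $A_s$ is affine in $t$, and its coefficients are nonnegative with sum at most $\bar\mu s$, whatever the value of $N$.

\step{2. The Absorbed Energy.}
Fix a Schwartz function on $\R^2$ that equals $pe^{-q}$ on $[0,1]\times[0,\infty)$. Insert $p=\mu(y,t)/\bar\mu$ and $q=A_s(t)$ in its Fourier inversion formula, and apply \eqref{eq:ridge-barron} to each sine and cosine. This gives
\[
\|\mu(y,\cdot)e^{-A_s}\|_{\cB}\lesssim\bar\mu(1+\bar\mu s)^2
\]
The representations are explicit, so they can be integrated over $s$ and the path. Since $\sup_y\EE_y\tau^3<\infty$, we obtain $\|\mu(y,\cdot)u(y,\cdot)\|_{\cB}\lesssim\beta$ uniformly in $y$.

\step{3. The Solution.}
Let $\mathcal G$ be the Dirichlet Green function of $-\Delta$ and let $u_*$ be the solution for zero potential. Then
\[
u(\cdot,t)=u_*-\int_{\Omega_x}\mathcal G(\cdot,y)\,\mu(y,t)u(y,t)\,dy
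\]
Here $\|u_*\|\lesssim\beta$, and $\sup_y\|\mathcal G(\cdot,y)\|<\infty$ because $d\le3$. Step 2 therefore gives the Barron bound. Lemma~\ref{lem:sampling} and Markov's inequality give one sample that satisfies both error estimates.
\end{proof}

\begin{rem}[Origin and Scope of the Construction]
Reweighting stored photon paths is a standard device in tissue optics \cite{Hay}, and stochastic representations have been used to analyze random networks in a high-dimensional space variable \cite{Gon}. The features above are drawn from a law adapted to the equation. We make no claim about minimum-norm interpolation with generic features.
\end{rem}

\section{Shallow Approximation of the Diffusion Problem}\label{sec:diffusion}

\subsection{The Complexity Estimate}

In setting (D), let $\mathsf M(N,\eps)$ be the least size of a shallow surrogate with $v_m\in H_0^1(\Omega_x)$ and $\sup_t\|\nabla(u-u_M)(\cdot,t)\|\le\eps$. We fix $\gamma=1/1200$, a value that has not been optimized.

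\begin{thm}[Sharp Size of Shallow Surrogates]\label{thm:main}
In setting {\rm(D)} there are $c,C,\eps_0,N_0>0$ such that, for $N\ge N_0$ and $\exp(-N^\gamma)\le\eps\le\eps_0$,
\begin{equation}\label{eq:law}
N^{1/4}\,\eps^{-c\log\log N}\le\mathsf M(N,\eps)\le N^2\,\eps^{-C\log\log N}
\end{equation}
The upper bound is attained with ReLU features, and also with monomials in the variables $2t_i-1$.

Moreover, there is a function $\phi$ with $\|\phi\|=1$, independent of $N$ and $\eps$, such that every shallow surrogate approximating the scalar output $t\mapsto(\phi,u(\cdot,t))$ uniformly within $\eps$ has size
\begin{equation}\label{eq:scalar}
M\ge N^{-2}\,\eps^{-c\log\log N}
\end{equation}
For $d=2$ one can take $\phi=f/\|f\|$.
\end{thm}

\begin{cor}[Failure of Algebraic Rates]\label{cor:rates}
Let $e_M$ be the best uniform error of shallow surrogates of size $M$, measured in $H_0^1(\Omega_x)$, in $L^2(\Omega_x)$, or for the output $(\phi,u)$. Fix $s>0$. For all sufficiently large $N$:
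\begin{itemize}
\item[(i)] Accuracy $N^{-s}$ requires, and is achieved with, $N^{\Theta(\log\log N)}$ features.
\item[(ii)] $e_M=M^{-\Theta(1/\log\log N)}$ throughout the range $N^4\le M\le\exp(N^\gamma)$.
\item[(iii)] If $e_M\le A_NM^{-s}$ for all $M$, then $A_N\ge\exp(N^\gamma)$. Also $\|(\phi,u)\|_{\cB}\ge\exp(N^\gamma)$.
\end{itemize}
\end{cor}

\begin{proof}
The three errors are listed in decreasing order. Parts (i) and (ii) are therefore rearrangements of \eqref{eq:scalar} and the upper bound in \eqref{eq:law}. For (iii), take $\eps=\exp(-N^\gamma)$. If $A_N\le1/\eps$, then $O(\eps^{-2/s})$ features give accuracy $\eps$. If the Barron norm is at most $1/\eps$, then $O(N\eps^{-4})$ features do so, by Lemma~\ref{lem:sampling}. Both contradict \eqref{eq:scalar} for large $N$.
\end{proof}

\begin{rem}[Plan of the Proof]
Two pixels interact through a kernel of size $|x-y|^{-d}$, so each of about $\log N$ dyadic scales contributes equally. Accuracy $\eps$ resolves $k\sim\log(1/\eps)$ interactions, and $(\log N)^k$ is the quantity in \eqref{eq:law}. For the lower bound we turn a surrogate into a matrix of low rank. We then construct a functional that is small on such matrices, but collects $k$ factors of $\log N$ from the true solution. The main work is to exclude cancellation among these contributions.
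\end{rem}

\subsection{Series Expansion and the Upper Bound}

We include a fixed number $\lambda\ge0$, which will serve to reduce $d=3$ to $d=2$. Put $\nabla_\lambda v=(\nabla v,\lambda v)$. For $\|b\|_\infty<1$, let $u_b\in H_0^1(\Omega_x)$ solve
\begin{equation}\label{eq:weak}
((1+b)\nabla_\lambda u_b,\nabla_\lambda v)+\mu(u_b,v)=(f,v)\qquad\forall v\in H_0^1(\Omega_x)
\end{equation}
Problem (D) is the case $\lambda=0$. For a vector field $V$, set $TV=\nabla_\lambda w$, where $w\in H_0^1(\Omega_x)$ solves $(\nabla_\lambda w,\nabla_\lambda v)+\mu(w,v)=(V,\nabla_\lambda v)$ for all $v$. The operator $T$ is a self-adjoint contraction on $L^2$. With $E=\nabla_\lambda u_0$ we have $\nabla_\lambda u_b=E-Tb\nabla_\lambda u_b$, and hence
\begin{equation}\label{eq:series}
\nabla_\lambda u_b=\sum_{m\ge0}(-Tb)^mE,\qquad
F(b):=(f,u_b)=F(0)+\sum_{m\ge1}(-1)^m\bigl(E,b(Tb)^{m-1}E\bigr)
\end{equation}
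In particular $F$ is bounded and Lipschitz on $\{\|b\|_\infty\le1/2\}$.

\begin{lem}[The Interaction Kernel]\label{lem:kernel}
We have $u_0\in C^{1,1/2}(\overline\Omega_x)$. Between distinct pixels, $T$ acts by a matrix kernel with $|T(x,y)|\lesssim|x-y|^{-d}$. If $d=2$, then uniformly on compact subsets of $\Omega_x$,
\[
T(x,y)=K(x-y)+O(|x-y|^{-1}),\qquad K(x)=\frac1{2\pi}\nabla^2\log|x|
\]
Here and below, $2\times2$ matrices are padded by a zero third row and column.
\end{lem}

\begin{proof}
Odd reflection turns the problem with $b=0$ into a constant coefficient problem on the torus $\R^d/2\mathbb Z^d$. Thus $u_0\in W^{2,p}$ for every $p<\infty$. The Dirichlet Green function of $-\Delta+\lambda^2+\mu$ is $\sum_\rho(\det\rho)\,G_{\rm per}(x-\rho y)$, summed over the diagonal sign matrices $\rho$, with the constant mode omitted if $\lambda=\mu=0$. The kernel of $T$ is obtained by applying $\nabla_\lambda$ in both variables. The periodic Green function $G_{\rm per}$ is smooth away from the origin. Near the origin it differs from the Newton potential by a function whose derivatives up to order two are $O(|x|^{1-d})$. Finally, the torus distance from $x$ to $\rho y$ is at least $|x-y|$, and it is bounded below on compact subsets if $\rho$ is not the identity.
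\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:law}]
Take $\lambda=0$ and write $\one_i=\one_{P_i}$. Lemma~\ref{lem:kernel} and $\|T\|\le1$ give
\[
\|\one_iT\one_j\|\lesssim\bigl(1+n\operatorname{dist}(P_i,P_j)\bigr)^{-d},\qquad\text{so}\qquad\sum_i\|\one_iT\one_j\|\lesssim\log N
\]
Truncate the first series in \eqref{eq:series} at a degree $1\le k\lesssim\log(1/\eps)$ for which the error is at most $\eps/2$. The term of degree $m$ is
\[
(-\theta)^m\sum_{i_1,\dots,i_m}T\one_{i_1}T\one_{i_2}\cdots T\one_{i_m}E\ \prod_{j=1}^m(2t_{i_j}-1)
\]
Since $\sum_i\|\one_iE\|\le\sqrt N\|E\|$, the $H_0^1$ norms of all the coefficients of the truncated solution sum to at most $\beta=\sqrt N(C\log N)^k$. Sample the monomials in proportion to these norms. By Lemma~\ref{lem:sampling} with $\ell=2k$, the sampling error is at most $\eps/2$ for some $M\lesssim Nk^2\beta^2\eps^{-2}$. This is the stated bound.

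For ReLU features, use the polarization identity
\[
y_1\cdots y_m=\frac{m^m}{m!}\,\EE\Bigl[\xi_1\cdots\xi_m\Bigl(\frac1m\sum_{j=1}^m\xi_jy_j\Bigr)^m\Bigr]
\]
with independent uniform signs $\xi_j$. By \eqref{eq:ridge-barron}, each of our monomials has Barron norm at most $C^k$. Lemma~\ref{lem:sampling} applies again, with $C^k\beta$ in place of $\beta$.
\end{proof}

\subsection{From Surrogates to Matrices of Low Rank}

One ridge feature can take arbitrary values at the vertices of a cube, so no lower bound can follow from those values alone. We first average the surrogate. Let
\[
J_q(s)=\frac14\sum_{|j|\le q}\Bigl(1-\frac{|j|}{q+1}\Bigr)e^{\mathrm i\pi js/2},\qquad
\mathcal J_q\psi(y)=\int_{[-2,2]^m}\psi(s)\prod_{i=1}^mJ_q(y_i-s_i)\,ds
\]
The Fej\'er kernel $J_q$ is a probability density on each period, and $J_q(s)\lesssim(qs^2)^{-1}$ for $|s|\le3$. Consequently
\begin{equation}\label{eq:fejer}
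\int_{[-2,2]^m}|s-y|^2\prod_{i=1}^mJ_q(y_i-s_i)\,ds\lesssim\frac mq\qquad\text{for }y\in\{\pm1\}^m
\end{equation}

\begin{lem}[Fej\'er Means Have Low Rank]\label{lem:fejer}
If $\psi$ is a ridge or product feature on $[-2,2]^m$, then $\mathcal J_q\psi$ is a sum of at most $2qm+1$ products of complex univariate functions.
\end{lem}

\begin{proof}
A product is mapped to a product. For a ridge feature with weight $w$, we compute
\[
\int_{-2}^2e^{\mathrm i\omega s}J_q(y-s)\,ds
=\frac{\sin2\omega}2\sum_{|j|\le q}\Bigl(1-\frac{|j|}{q+1}\Bigr)\frac{(-1)^je^{\mathrm i\pi jy/2}}{\omega-\pi j/2}
=\Xi(\omega)\,p(\omega,y)
\]
where $\Xi(\omega)=\sin(2\omega)/\prod_{|j|\le q}(\omega-\pi j/2)$ is entire and $p$ is a polynomial of degree at most $2q$ in $\omega$. The Fej\'er mean of $e^{\mathrm i\omega w\cdot s}$ is thus a scalar multiple of the function $y\mapsto\prod_ip(\omega w_i,y_i)$. This function is a polynomial of degree at most $2qm$ in $\omega$. By Lagrange interpolation it lies in the span $\mathcal V$ of the products obtained for $\omega=0,1,\dots,2qm$. Every profile $\chi(w\cdot s)$ is a limit in $L^1([-2,2]^m)$ of linear combinations of the functions $e^{\mathrm i\omega w\cdot s}$. Since $\mathcal J_q$ is continuous on $L^1$ and $\mathcal V$ is finite-dimensional, $\mathcal J_q\psi\in\mathcal V$.
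\end{proof}

\subsection{A Multiscale Test Functional}\label{sec:functional}

\paragraph{Reduction to the Plane.}
If $d=3$, choose $j\ge1$ such that the coefficient $f_j(x_1,x_2)$ of $f$ along $\sqrt2\sin(\pi jx_3)$ is nonzero, and let $\phi$ be the normalization of $f_j\sin(\pi jx_3)$. Restrict $b$ to be independent of $x_3$. This restriction preserves both types of feature. The corresponding sine coefficient of $u$ solves the planar problem \eqref{eq:weak} with $\lambda=\pi j$ and source $f_j$. If $d=2$, take $\lambda=0$ and $\phi=f/\|f\|$. In both cases $(\phi,u)$ is a fixed nonzero multiple of the planar output $F(b)$. Until the proof of \eqref{eq:scalar} is complete, we work in the plane with $n\times n$ pixels.

For a suitable sign and small $s>0$, the function $\pm u_0+sx_1$ has an interior maximum $x_0$. There $\nabla u_0$ is a nonzero multiple of $e_1$. Scaling the source only scales $F$, so we may assume $\nabla u_0(x_0)=e_1$. Put $E_0=E(x_0)$.

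\paragraph{Scales and Blocks.}
Fix an integer $1\le k\le n^{1/400}$ and set
\[
\delta=\delta_0k^{-42},\qquad\eta=\delta^2/k,\qquad L=\lfloor\tfrac13\log_2n\rfloor
\]
The small constant $\delta_0$ is chosen at the end of the proof of Proposition~\ref{prop:leading}, and the constants before that point do not depend on it. For $n\ge n_0(\delta_0)$ we have $n^{-1/3}\le\delta_0^3k^{-127}=\delta\eta$.

We use the coordinates $X=(x-x_0)/\eta$ and write $\widetilde E(X)=E(x)$ and $\widetilde T(X,Y)=\eta^2T(x,y)$. For $|X|,|Y|\le k+1$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:model}
|\widetilde E(X)-E_0|\lesssim\delta,\qquad|\widetilde T(X,Y)-K(X-Y)|\lesssim\delta\,|X-Y|^{-2}
\end{equation}

Let $\mathcal Q_l$ be the dyadic partition into squares of $2^l\times2^l$ pixels. Let $\mathcal D_l$ be the dyadic partition into \emph{dominoes} of $2^{l+1}\times2^l$ pixels, each having a left and a right half in $\mathcal Q_l$. Each partition in the chain $\mathcal Q_0,\mathcal D_0,\mathcal Q_1,\mathcal D_1,\dots$ refines the next. The members of $\mathcal D_0$, which are pairs of pixels, are called \emph{cells}.

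For $r=1,\dots,k$, let $U_r$ be the disc $|X-re_1|<1/4$. The \emph{block} $B_r$ is the union of the squares of $\mathcal Q_{2L}$ contained in $U_r$. These squares have side at most $n^{-1/3}/\eta\le\delta$, so $|U_r\setminus B_r|\lesssim\delta$. Let $\mathcal I_r$ be the set of cells in $B_r$, and let $\mathcal I=\bigcup_r\mathcal I_r$. For $\xi,\zeta\in\{\pm1\}^{\mathcal I}$, define $b_{\xi,\zeta}$ to be $\xi_I$ on the left pixel of the cell $I$, $\zeta_I$ on its right pixel, and zero outside the blocks.

\paragraph{The Functional.}
Let $\nu_{r,\mathcal P}$ be the uniform probability measure on those $z\in\{\pm1\}^{\mathcal I_r}$ that are constant on every member of the partition $\mathcal P$. For a matrix $G=(G(\xi,\zeta))$, define
\[
\nu_r=\sum_{l=L}^{2L-1}\bigl(\nu_{r,\mathcal D_l}-\nu_{r,\mathcal Q_l}\bigr),\qquad\nu=\bigotimes_{r=1}^k\nu_r,\qquad
\Lambda(G)=\int\EE_\xi\,G(\xi,\xi z)\,d\nu(z)
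\]
where $\xi$ is uniform and $\xi z$ is the entrywise product. For a set $A$ of cells, write $z^A=\prod_{I\in A}z_I$ and $\widehat\nu(A)=\int z^A\,d\nu$.

The number $\widehat\nu_{r,\mathcal P}(A)$ is one if every member of $\mathcal P$ contains an even number of cells of $A$, and is zero otherwise. It can only increase along the chain of partitions. Hence
\begin{equation}\label{eq:zero-one}
\widehat\nu_r(A)\in\{0,1\}\qquad\text{for all }A\subset\mathcal I_r
\end{equation}
The value is zero if $|A|\le1$. If $|A|=2$, it is one exactly when the two cells lie in opposite halves of a domino of some level $L\le l<2L$, and that domino is then unique. We call the four pixels of two such cells a \emph{cluster} of the domino.

The next lemma is the trace norm method for XOR functions from communication complexity \cite{LS}. The alternating sum over nested constraints is related to the decision lists of equalities in \cite{CM}.

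\begin{lem}[Two Bounds for the Functional]\label{lem:functional}
For every matrix $G$,
\[
|\Lambda(G)|\le(2L)^k\max|G|,\qquad|\Lambda(G)|\le\sqrt{\operatorname{rank}G}\,\max|G|
\]
\end{lem}

\begin{proof}
Each $\nu_r$ has total variation at most $2L$, which gives the first bound. Next,
\begin{equation}\label{eq:characters}
\Lambda(\xi^A\zeta^{A'})=\widehat\nu(A)\,\one_{A=A'}
\end{equation}
so $\Lambda(G)=\sum_A\widehat\nu(A)\,\EE_{\xi,\zeta}[G(\xi,\zeta)\xi^A\zeta^A]$. These expectations are the diagonal entries of $2^{-|\mathcal I|}G$ in the orthonormal Walsh basis. By \eqref{eq:zero-one}, $|\Lambda(G)|$ is at most the trace norm of this matrix. The trace norm is at most $\sqrt{\operatorname{rank}G}$ times the Frobenius norm, and the latter is at most $\max|G|$.
\end{proof}

\subsection{The Leading Taylor Coefficient}

Let $\Gamma$ be the coefficient of $\vartheta^{4k}$ in
\[
\Phi(\vartheta)=\Lambda\bigl(F(\vartheta b_{\xi,\zeta})\bigr)
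\]
Expand the term of degree $4k$ in \eqref{eq:series} as a sum over sequences of pixels. By \eqref{eq:characters}, a sequence survives $\Lambda$ only if it contains both pixels of at least two cells in every block. The surviving sequences are therefore exactly the orderings of sets that consist of one cluster from each block, and each has weight one. Summing over them,
\begin{equation}\label{eq:Gamma}
\Gamma=\eta^2\sum_{(p_1,\dots,p_{4k})}\int_{p_1\times\dots\times p_{4k}}\widetilde E(X_1)^\top\widetilde T(X_1,X_2)\cdots\widetilde T(X_{4k-1},X_{4k})\widetilde E(X_{4k})\,dX
\end{equation}

These integrals converge absolutely. Indeed, two distinct pixels are separated by a line. Integrating $|X-Y|^{-2}$ along this line gives $\pi/(s+s')$, where $s,s'$ are the distances of $X,Y$ to the line. By the inequalities of Young and Hilbert, the kernel $|X-Y|^{-2}$ has $L^2$ operator norm at most $\pi^2$ between the two pixels.

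Let $S=\operatorname{diag}(1,-1)$. The interaction of two adjacent unit squares is
\begin{equation}\label{eq:kappa}
\kappa:=\int_{[1,2]\times[0,1]}\int_{[0,1]^2}K(X-Y)\,dY\,dX=-\kappa_0S,\qquad\kappa_0>0
\end{equation}
To see this, note that $\kappa$ is trace free, and diagonal by reflection symmetry. Since $K_{11}=-(2\pi)^{-1}\partial_2^2\log|X|$, its integral over $X_2,Y_2\in[0,1]$ at horizontal distance $s$ is $-(2\pi)^{-1}\log(1+s^{-2})<0$. As $K$ is even, exchanging the squares does not change $\kappa$.

For a domino $D\subset B_r$ of level $L\le l<2L$, let $\int_{(D)}$ denote summation over its clusters and their $24$ orderings $(p_1,\dots,p_4)$, together with integration over $X_i\in p_i$. The following lemma shows that all scales make the same contribution per unit area.

\begin{lem}[Contribution of One Domino]\label{lem:domino}
We have
\begin{align}
\int_{(D)}\prod_{i=1}^3|X_i-X_{i+1}|^{-2}&\lesssim|D|\label{eq:dom-a}\\
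\int_{(D)}\widetilde T(X_1,X_2)\widetilde T(X_2,X_3)\widetilde T(X_3,X_4)&=|D|\bigl(\kappa^3+O(\delta)\bigr)\label{eq:dom-b}
\end{align}
\end{lem}

\begin{proof}
Given \eqref{eq:dom-a}, the estimate \eqref{eq:model} allows us to replace $\widetilde T$ by $K$ in \eqref{eq:dom-b}. Both sides of both statements then scale like an area, so we take pixels of unit side. Put $R=2^l$, so that $|D|=2R^2$.

Let $I$ and $I'$ be cells in the left and right half of $D$, and let $\varrho$ be the distance between their centers. If the center of $I$ is at distance $s$ from the common edge, then $\sum_{I'}\varrho^{-2}\lesssim\log(2R/s)$ and $\sum_{I'}\varrho^{-3}\lesssim1/s$. There are $R$ such cells for each $s=1,3,\dots,R-1$. Hence
\[
\sum_{I,I'}\varrho^{-2}\lesssim R^2,\qquad\sum_{I,I'}\varrho^{-3}\lesssim R\log(2R)\lesssim\delta R^2
\]
where we used $2R\ge n^{1/3}\ge\delta^{-3}$. By the operator bound above, an ordering that crosses $j\ge1$ times between $I$ and $I'$ contributes $O(\varrho^{-2j})$ to \eqref{eq:dom-a}. This proves \eqref{eq:dom-a}. It also shows that the orderings with $j\ge2$ contribute $O(\delta R^2)$ to \eqref{eq:dom-b}.

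Eight orderings cross exactly once, and they do so in the middle factor. Replace that factor by its mean $\frac14\int_I\int_{I'}K$. The error is $O(\varrho^{-3})$: for $\varrho\ge10$ because $|\nabla K(X)|\lesssim|X|^{-3}$, and for $\varrho<10$ because both integrals are bounded. Each outer factor now integrates to $\kappa$, so the eight orderings give $2\kappa(\int_I\int_{I'}K)\kappa$. By scaling, $\sum_{I,I'}\int_I\int_{I'}K=R^2\kappa$. The total is $2R^2\kappa^3$.
\end{proof}

\begin{prop}[Absence of Cancellation]\label{prop:leading}
If $\delta_0$ is small enough and $n\ge n_0$, then $|\Gamma|\ge(cL)^k$ for all $1\le k\le n^{1/400}$.
\end{prop}

\begin{proof}
\step{1. Words and Markers.}
A sequence in \eqref{eq:Gamma} defines a \emph{word} of length $4k$, which records the block of each pixel. Every letter $1,\dots,k$ occurs four times. For a fixed word, the remaining summations and integrations consist of one operation $\sum_{D\subset B_r}\int_{(D)}$ for each $r$, where $D$ runs over the dominoes of all $L$ levels. Insert an average over an auxiliary point $Z_r\in D$ and extract a factor $L$. Then $\Gamma/(\eta^2L^k)$ is a sum over words in which block $r$ is integrated by
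\begin{equation}\label{eq:block-measure}
\frac1L\sum_{D\subset B_r}\frac1{|D|}\int_DdZ_r\int_{(D)}
\end{equation}
Each level tiles $B_r$, so $L^{-1}\sum_D\one_D=\one_{B_r}$.

\step{2. Good and Bad Blocks.}
Call a kernel factor \emph{internal} if its arguments are in the same block. The other kernel factors and the two end factors $\widetilde E$ are \emph{links}. Distinct discs are at distance at least $1/2$, and dominoes have diameter $O(\delta)$. By \eqref{eq:model}, each link is a model value plus a remainder:
\[
\widetilde T(X,Y)=K(Z_r-Z_s)+O(\delta),\qquad\widetilde E(X)=E_0+O(\delta)
\]
where $X$ belongs to block $r$ and $Y$ to block $s\neq r$. Expand the product accordingly. In each resulting term, call a block \emph{bad} if it touches a remainder, or if it is \emph{split}, meaning that its four letters are not consecutive.

The pixel variables of any other block occur only in its three internal factors. We integrate them out by \eqref{eq:dom-b}. This leaves an integration in $Z_r$ against the matrix density
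\[
\kappa^3\one_{U_r}(Z_r)+\mathcal E_r(Z_r),\qquad\|\mathcal E_r\|_{L^1(U_r)}\lesssim\delta
\]
Expand once more, and also call the block bad if $\mathcal E_r$ is selected. The remaining blocks are \emph{good}.

\step{3. Exact Integration of Good Blocks.}
Identify $\R^2$ with $\mathbb C$. Then $Sv=\bar v$ and $K(X)v=-\bar v/(2\pi\bar X^2)$, so
\[
K(X)SK(Y)v=\frac{\bar v}{4\pi^2\bar X^2\bar Y^2}
\]
The variable $Z_r$ of a good block occurs only in a product $K(Z_s-Z_r)\,\kappa^3K(Z_r-Z_{s'})$, with $Z_s,Z_{s'}$ in other discs. At an end of the word, the corresponding kernel is replaced by $E_0$. Since $\kappa^3=-\kappa_0^3S$, the entries of this product are harmonic in $Z_r$ in all cases. By the mean value property, integration over $U_r$ amounts to setting $Z_r=re_1$ and multiplying by $\pi/16$. We do this for the good blocks one after another. Each becomes the matrix $-\kappa_1S$, with $\kappa_1=\pi\kappa_0^3/16$. A link between two good blocks becomes $-S/(2\pi|r-s|^2)$.

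\step{4. The Main Terms.}
Terms without bad blocks correspond to the permutations $\varsigma$ of $\{1,\dots,k\}$. Since $E_0^\top SE_0=1$, the term of $\varsigma$ equals $-W(\varsigma)$, where
\[
W(\varsigma)=\kappa_1^k\prod_{i=1}^{k-1}\frac1{2\pi|\varsigma_i-\varsigma_{i+1}|^2}
\]
Thus all main terms have the same sign.

\step{5. The Size of a Term with $j\ge1$ Bad Blocks.}
We estimate by matrix norms after Step 3. At most $8j$ links touch bad blocks. Every link is $O(1)$ and every remainder is $O(\delta)$. The internal factors of a bad block integrate to $O(1)$ under \eqref{eq:block-measure}, by \eqref{eq:dom-a}. For a split block this improves to $O(\delta^2)$, because at least one of the three factors is absent and $1\lesssim\delta^2|X-Y|^{-2}$ within a domino. A selected $\mathcal E_r$ gives $O(\delta)$. A remainder touches at most two blocks, so we gain at least $\sqrt\delta$ for each bad block. The term is therefore bounded by
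\[
(C\sqrt\delta)^j\,\kappa_1^k\prod\frac1{2\pi|r-s|^2}
\]
where the product runs over the links between two good blocks.

Let $\varsigma$ list the letters in order of first appearance. The links between good blocks join distinct pairs of neighbors in $\varsigma$, and there are at least $k-1-8j$ of them. So at most $8j$ of the factors in $W(\varsigma)$ are missing from the product, and each is at least $(2\pi k^2)^{-1}$. The term is thus at most $(C\sqrt\delta\,k^{16})^jW(\varsigma)$.

\step{6. Summation.}
Fix $\varsigma$ and $j$. There are at most $k^j$ choices of the bad letters and $(4k)^{4j}$ choices of their positions. The good letters then fill the other positions in the order $\varsigma$. Finally there are at most $2^{8j}$ choices of remainders, and these data determine the term. Hence
\[
\Bigl|\frac{\Gamma}{\eta^2L^k}+\sum_\varsigma W(\varsigma)\Bigr|\le\sum_\varsigma W(\varsigma)\sum_{j\ge1}\bigl(C\sqrt\delta\,k^{21}\bigr)^j
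\]
As $\sqrt\delta\,k^{21}=\sqrt{\delta_0}$, we can fix $\delta_0$ so that the last sum is at most $1/2$. Keeping only the identity permutation, we get $|\Gamma|\ge\frac12\eta^2L^k\kappa_1^k(2\pi)^{1-k}$. Since $\eta=\delta_0^2k^{-85}\ge c^k$, the proposition follows.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of \eqref{eq:scalar}]
\step{1. A Real Amplitude.}
By \eqref{eq:series} and Lemma~\ref{lem:functional}, $\Phi$ is holomorphic for $|\vartheta|<1$ and bounded by $C(2L)^k$ for $|\vartheta|\le1/2$. Consider the disc of radius $1/2$ slit along $[0,\theta/4]$. The harmonic measure of the slit has a positive minimum $\alpha=\alpha(\theta)$ on the circle $|\vartheta|=1/4$. Cauchy's estimate and the two-constants theorem \cite[Section~4.3]{Ran} give
\[
|\Gamma|\le4^{4k}\max_{|\vartheta|=1/4}|\Phi|\le4^{4k}\bigl(C(2L)^k\bigr)^{1-\alpha}\Bigl(\max_{[0,\theta/4]}|\Phi|\Bigr)^\alpha
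\]
By Proposition~\ref{prop:leading}, there are a constant $c_1\in(0,1)$ and an amplitude $\vartheta\in[0,\theta/4]$ such that
\begin{equation}\label{eq:signal}
|\Phi(\vartheta)|\ge(c_1L)^k
\end{equation}

\step{2. A Matrix of Low Rank.}
A surrogate of size $M$ and accuracy $\eps$ for $(\phi,u)$ gives a surrogate $F_M$ for $F$ with accuracy $C\eps$. Give the $m=2|\mathcal I|\le N$ pixels of the blocks the values $\vartheta s_i$, with $s\in[-2,2]^m$, and set $b=0$ elsewhere. These coefficients are admissible, and $F_M$ is a shallow surrogate in $s$. Put $q=\lceil N/\eps^2\rceil$, and let $G(\xi,\zeta)$ be the value of $\mathcal J_qF_M$ at $(\xi,\zeta)\in\{\pm1\}^m$. Lemma~\ref{lem:fejer}, the estimate \eqref{eq:fejer} and the Lipschitz continuity of $F$ give
\[
\operatorname{rank}G\lesssim MN^2\eps^{-2},\qquad|G(\xi,\zeta)-F(\vartheta b_{\xi,\zeta})|\lesssim\eps,\qquad\max|G|\lesssim1
\]

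\step{3. Comparison.}
Apply the second bound of Lemma~\ref{lem:functional} to $G$ and the first to the error. With \eqref{eq:signal},
\[
(c_1L)^k\le C\sqrt M\,N\eps^{-1}+C\eps(2L)^k
\]
Choose $k=\lfloor c_2\log(1/\eps)\rfloor$, with $c_2\le1$ so small that $(2/c_1)^k\le\eps^{-1/2}$. For small $\eps_0$ we have $k\ge1$, and the last term is at most half the left side. The choice is admissible because $k\le N^\gamma\le n^{1/400}$. We conclude that
\[
M\gtrsim N^{-2}\eps^2(c_1L)^{2k}
\]
For large $N$ we have $(c_1L)^2\ge\log N$, so $(c_1L)^{2k}\ge\eps^{-(c_2/2)\log\log N}$. Decreasing the exponent absorbs $\eps^2$ and the constant, which proves \eqref{eq:scalar}.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:law}]
We return to dimension $d$ and $\lambda=0$. A surrogate with error $\eps$ in $H_0^1$ satisfies \eqref{eq:scalar}. It suffices to show that it also satisfies $M\gtrsim N$, since we can then multiply the cube of this bound by \eqref{eq:scalar} and take fourth roots.

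Let $\Pi$ be the $L^2$ projection onto the span of the $\nabla v_m$. Take $b=\sqrt\eps\sum_i\xi_i\one_i$ with independent signs, which is admissible for small $\eps_0$. The field $\nabla u_b-\nabla u_0=-TbE+O(\eps)$ is within $2\eps$ of the range of $\Pi$. Averaging the squared distance over the signs gives
\[
\sum_i\|(1-\Pi)T\one_iE\|^2\lesssim\eps
\]
With an orthonormal basis $V_m$ of the range of $\Pi$, we also have
\[
\sum_i\|\Pi T\one_iE\|^2=\sum_{m,i}(\one_iTV_m,\one_iE)^2\le M\max_i\|\one_iE\|^2\lesssim\frac MN
\]
On the other hand, there are an interior ball and a unit vector $e$ with $E\cdot e\ge c$ on the ball. For a pixel $P_i$ in the ball with center $x^i$, test the equation defining $T\one_iE$ with $(x-x^i)\cdot e$ times a cutoff at scale $1/n$ that equals one on $P_i$. The right side is $\gtrsim1/N$ and the test function has $H_0^1$ norm $\lesssim N^{-1/2}$. Thus $\|T\one_iE\|^2\gtrsim1/N$ for a fixed fraction of the pixels. Together, the three estimates give $1\lesssim\eps+M/N$, so $M\gtrsim N$ for small $\eps_0$. This completes the proof of Theorem~\ref{thm:main}.
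\end{proof}

\subsection{Comparison with Deep Networks}

The following bound uses the solver emulation of \cite{KPRS}. We include the argument to make the dependence on $N$ explicit.

\begin{prop}[Deep Networks of Polynomial Size]\label{prop:deep}
In setting {\rm(D)}, uniform accuracy $\eps\le1/2$ in $H_0^1(\Omega_x)$ is attained by a sum \eqref{eq:surrogate} whose $\psi_m$ are the outputs of a deep ReLU network with at most $(N/\eps)^C$ weights.
\end{prop}

\begin{proof}
Reflect $u$ and $f$ oddly, and $a$ evenly, to the torus. Meyers' theorem \cite{Mey} gives $\|\nabla u\|_{L^p}\lesssim1$ for some $p>2$. A translation by $y$ changes $a$ on a set of measure $O(n|y|)$. The energy estimate therefore gives $\|\nabla u(\cdot+y)-\nabla u\|\lesssim(n|y|)^s$ with $s=1/2-1/p$. By Jackson's inequality and C\'ea's lemma, the Galerkin solution with $J^d$ sine modes has error at most $\eps/2$ for some $J\lesssim n\eps^{-1/s}$.

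In a basis that is orthonormal for the form with $b=0$, the Galerkin system reads $\mathbf u=\mathbf f-\mathbf B(t)\mathbf u$, with $\mathbf B$ affine in $t$ and $\|\mathbf B\|\le\theta$. Fixed-point iteration needs $O(\log(1/\eps))$ steps, each with $J^{2d}$ products of bounded numbers. A ReLU network with $O(\log(J/\eps))$ weights computes such a product to accuracy $c\eps J^{-2d}$ \cite[Proposition~3]{Yar}. Since the iteration is a contraction, the total error is at most $\eps$.
\end{proof}

\section{Parameter Reconstruction in QPAT}\label{sec:qpat}

Consider setting (P) with $f=0$ and $g\ge g_{\min}>0$. Let $P_1,\dots,P_N$ be any partition of $\Omega_x$ into sets of positive measure, and suppose that $\mu_i$ vanishes outside $P_i$ for $i\ge1$. The data are $Q[\mu u]$, where $Q$ averages over each $P_i$. The reconstruction theorem in \cite{BLLV} assumes a local stability estimate, which is available for sufficiently rich measurements \cite{AS}. It also assumes that the minimizer lies in the neighborhood where that estimate holds. In the present setting neither assumption is needed. The proof is a comparison argument of the kind used for M-functions \cite{Rhe}.

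\begin{thm}[Global Stability and Reconstruction Error]\label{thm:qpat}
Let $\bar\tau=\sup_y\EE_y\tau$. For all $t,t'\in\Omega_t$, with potentials $\mu,\mu'$ and solutions $u,u'$,
\begin{equation}\label{eq:stability}
\|\mu-\mu'\|_{L^1(\Omega_x)}\le g_{\min}^{-1}e^{2\bar\mu\bar\tau}\,\|Q[\mu u]-Q[\mu'u']\|_{L^1(\Omega_x)}
\end{equation}
Let $u_M$ be the surrogate of Theorem~\ref{thm:potential}, and let $Q_{\rm obs}$ be within $\varrho$ in $L^2(\Omega_x)$ of the data for a parameter $t^\dagger$. Every minimizer $\hat t$ of $\|Q[\mu(\cdot,t)u_M(\cdot,t)]-Q_{\rm obs}\|$ over $\Omega_t$ satisfies
\[
\|\mu(\cdot,\hat t)-\mu(\cdot,t^\dagger)\|_{L^1(\Omega_x)}\lesssim\sqrt{\frac NM}+\varrho
\]
with a constant depending only on $\Omega_x$, $\bar\mu$ and $g$.
\end{thm}

\begin{proof}
\step{1. Stability.}
Let $\widetilde\mu=\min(\mu,\mu')$. Let $\widetilde u$ and $\widetilde v$ be the solutions for this potential with boundary values $g$ and $1$. By \eqref{eq:FK} and Jensen's inequality, $\widetilde u\ge\max(u,u')$ and $u\widetilde v\ge g_{\min}e^{-2\bar\mu\bar\tau}$. Let $A$ be the union of the $P_i$ with $t_i>t_i'$. Then $\widetilde\mu=\mu'$ on $A$ and $\widetilde\mu=\mu$ elsewhere, so
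\[
\int_A(\mu u-\mu'u')\ge\int_A(\mu u-\widetilde\mu\widetilde u)\ge\int_{\Omega_x}(\mu u-\widetilde\mu\widetilde u)=\int_{\Omega_x}(\mu-\widetilde\mu)\,u\widetilde v
\]
The identity follows by testing $(-\Delta+\widetilde\mu)(\widetilde u-u)=(\mu-\widetilde\mu)u$ with $1-\widetilde v\in H_0^1(\Omega_x)$. Exchange $t$ and $t'$ and add the two inequalities. The two sets $A$ are disjoint unions of pixels, which gives \eqref{eq:stability}.

\step{2. Reconstruction.}
Replacing $u$ by $u_M$ changes the data by at most $\eps_M=\bar\mu\sup_t\|u-u_M\|$. By minimality, the residual at $\hat t$ is at most $\eps_M+\varrho$. The exact data at $\hat t$ and $t^\dagger$ thus differ by at most $2\eps_M+2\varrho$. Now apply \eqref{eq:stability} and Theorem~\ref{thm:potential}.
\end{proof}

\begin{rem}[Unknown Diffusion Coefficient]
Take the unit square with illumination $g=1$, no interior source, constant absorption $\mu>0$, and $a$ as in (D). One minus the light intensity solves (D) with $f=\mu$. If $u$ denotes this solution, the total absorbed energy is $\mu-\mu(1,u)$, and $(1,u)$ is the output in \eqref{eq:scalar}. The superpolynomial lower bound therefore already applies to a single measurement.
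\end{rem}

\section{Conclusions}\label{sec:conclusions}

The two problems studied here are both affine in the parameters and uniformly elliptic, and both have analytic solution maps. These properties do not decide whether a shallow surrogate is efficient. For a potential, the solution is an average of ridge functions whose weights are controlled by an exit time. For a diffusion coefficient, the interaction between pixels is scale invariant, and every length scale adds to the cost.

\paragraph{Main takeaways:}
\begin{itemize}
\item For potentials, the rates $M^{-1/2}$ in mean square and $\sqrt{N/M}$ in the uniform norm hold with constants independent of $N$.
\item For pixelwise diffusion coefficients, the best uniform rate is $M^{-\Theta(1/\log\log N)}$, from polynomial sizes up to size $\exp(N^\gamma)$.
\item Training the hidden layer, changing the activation, or using product features does not change this law. Depth does.
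\end{itemize}

The lower bounds are asymptotic, with small constants, and concern the worst-case error. The complexity for $\eps<\exp(-N^\gamma)$ and the sharp dependence on the contrast $\theta$ are not determined here.

\end{document}
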